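# Exact Barrier Functions of Higher Order for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo and Facchinei proved that, under compactness and a constraint qualification, a barrier function $Z=f+w/\varepsilon$ has the same global minimizers as a Lipschitz program and no additional local minimizers. We determine when this correspondence extends to saddle points and to the topology of sublevel sets. Call $Z$ *$k$-exact* if it has the same topological saddle points of index at most $k$ as the program, and each of its strict sublevel sets is $k$-connected relative to its feasible part. Order $0$ concerns minimizers and order $1$ adds mountain passes. For finite-dimensional programs with locally Lipschitz constraints, we define a constant $\sigma_k$ that depends only on the barrier term. We prove that $\sigma_k>0$ if and only if, for every Lipschitz objective, $Z$ is $k$-exact for all small $\varepsilon$. The best threshold for the class of $L$-Lipschitz objectives is $\sigma_k/L$, and no compactness is needed. The assumptions of Di Pillo and Facchinei imply $\sigma_k>0$ for all $k$, but not conversely. The slope condition of the later literature is the case $k=0$ and does not imply the case $k=1$. For semialgebraic constraints with a compact perturbation of the feasible set, a fractional power of the violation and a sufficiently narrow barrier give exactness of all orders without a constraint qualification.

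**Key Words.** Constrained optimization, Nonsmooth optimization, Exact penalty functions, Barrier functions, Saddle points, Error bounds.

**AMS Classification.** 90C30, 49J52, 58E05.

## 1. Introduction

An exact penalty function replaces a constrained problem by a single unconstrained one. For locally Lipschitz programs, Di Pillo and Facchinei [10] introduced a penalty function whose penalty term tends to infinity at the boundary of a perturbation of the feasible set. They assumed that this perturbation is compact and that the generalized gradients of the constraint violation at infeasible points stay away from zero. Their main result [10, Theorems 10–12] is exactness in the sense of [11]: for small values of the parameter, the global minimizers of the two problems coincide, and each local minimizer of the barrier function is a local solution of the program.

Later work replaced generalized gradients by rates of steepest descent [9], [12]. The closest result we know is the complete exactness theorem of Dolgopolik and Fominyh [13, Theorem 2], which holds in complete metric spaces. If the slope of the penalty term is bounded away from zero at infeasible points, it matches optimal values, global and local minimizers, and inf-stationary points on a sublevel set. The sharpness of that hypothesis is discussed in [13, Remark 3]. Global exactness on unbounded sets is characterized in [15].

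These theorems do not say whether two solutions are separated by the same pass in both problems, or whether the sublevel sets have the same components. Such questions belong to the Morse theory of constrained problems [16], [21]. We show that the known slope condition does not settle them, and we find the condition that does.

For each $k\ge0$ we introduce a constant $\sigma_k$. It is the best rate at which the barrier term can be decreased continuously along every $k$-parameter family of points. The results are as follows.

- Exactness of order $k$ holds for every Lipschitz objective and all small $\varepsilon$ if and only if $\sigma_k>0$. For $L$-Lipschitz objectives the optimal threshold is $\sigma_k/L$. If $\sigma_k=0$, a single $C^1$ objective produces infeasible saddle points for arbitrarily small $\varepsilon$ (Theorems 9–11).
- The assumptions of [10] give $\sigma_k>0$ for all $k$ and are strictly stronger than this. For each $k\ge1$ there are constraints with $\sigma_{k-1}>0=\sigma_k$ (Proposition 7 and Examples 1 and 2).
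- For semialgebraic constraints with a compact perturbation of the feasible set, a fractional power and a narrow barrier give exactness of all orders with no constraint qualification (Theorem 14).

Thus the theorem of [10] is strengthened in both its hypothesis and its conclusion, and it acquires a converse. Order $0$ is essentially known, and our contribution concerns the orders $k\ge1$. We do not revisit the algorithms of [10].

Several tools come from elsewhere. At order $0$, the link between slopes and error bounds is that of Azé and Corvellec [1]. At orders $k\ge n$, our condition is expressed by the weak slope of [5], [8], [18]. Retractions onto sets defined by Lipschitz functions with nonvanishing outer generalized gradients appear in [6]. Detecting topological critical points by smooth perturbations, and grading them by degree, has homological precedents in Vichery's subdifferential [22] and in the truncated microsupport [17]. Our proofs use no sheaf theory. They combine a construction over skeleta, as in Michael's selection theorem [19], with an iteration of Lyusternik–Graves type.

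Section 2 defines the barrier functions and exactness of order $k$. Section 3 studies the constants $\sigma_k$. Section 4 proves the main theorem. Section 5 treats minimax values, multipliers, and semialgebraic constraints.

We use the following notation.

The Euclidean norm is $|\cdot|$, and Lipschitz constants refer to it. The $l_q$-norm is $\|\cdot\|_q$ and its dual is $\|\cdot\|_q^0$. The closed ball is $B(x,r)$. The closed $r$-neighborhood of a set $K$ is $K_r$, which is empty if $K$ is. The symbol $\partial$ denotes Clarke's generalized gradient [4].

A *map* is always continuous, and *smooth* means $C^\infty$. The closed unit ball of $\mathbb R^j$ is $D^j$ and its boundary is $S^{j-1}$. A map $\gamma:S^{j-1}\to A$ *bounds in $A$* if it extends to a map $D^j\to A$, called a *filling*. Since $S^{-1}=\emptyset$, for $j=0$ this means $A\neq\emptyset$.

A *polyhedron* is a space homeomorphic to a finite simplicial complex. We use one standard fact (see [24]). Given an open cover of an open subset of a polyhedron, that subset has a locally finite triangulation each of whose closed simplices lies in a member of the cover.

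## 2. Problem Formulation and Basic Definitions

Consider the problem

$$\text{(P)}\qquad \min f(x),\qquad g(x)\le0,\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$ are locally Lipschitz. The feasible set $\mathcal F$ is assumed nonempty. Fix $q\in[1,\infty]$, $\alpha>0$ and $\theta\in(0,1]$, and put

$$v(x):=\|(g_+(x),h(x))\|_q,\qquad \mathcal N:=\{v<\alpha\},\qquad \mathcal I:=\mathcal N\setminus\mathcal F.$$

On $\mathcal N$ define

$$w:=\beta(v),\qquad \beta(t):=\frac{t^\theta}{\alpha-t},\qquad Z(x;\varepsilon):=f(x)+\frac1\varepsilon w(x).$$

For $\theta=1$ this is the function $Z_q$ of [10]. The proof of the main theorem uses only the following properties of $w$.

**(W1)** The function $w\ge0$ is continuous on the open set $\mathcal N$, vanishes exactly on $\mathcal F$, and is locally Lipschitz on $\mathcal I$.

**(W2)** Each set $\{x\in\mathcal N:w(x)\le b\}$ is closed in $\mathbb R^n$.

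The main theorem therefore also applies to the ordinary penalty term $w=v$ on $\mathcal N=\mathbb R^n$.

**Definition 1.** Let $\varphi$ be continuous on $X\subseteq\mathbb R^n$, let $x\in X$, and put $A:=\{z\in X:\varphi(z)<\varphi(x)\}$. The point $x$ is a *$j$-saddle* of $\varphi$ if there is $R>0$ such that, for every $r\in(0,R]$, some map $S^{j-1}\to A\cap B(x,r)$ does not bound in $A\cap B(x,R)$. The $j$-saddles of Problem (P) are those of $f$ on $\mathcal F$.

This notion is local. The $0$-saddles are the local minimizers, and the $1$-saddles are points of mountain pass type (compare [14]). By the Morse lemma, a nondegenerate critical point of Morse index $i$ is an $i$-saddle and is not a $j$-saddle for $j<i$.

Write $Z^c:=\{x\in\mathcal N:Z(x;\varepsilon)<c\}$ and $\mathcal F^c:=\{x\in\mathcal F:f(x)<c\}$.

**Definition 2.** The function $Z(\cdot;\varepsilon)$ is *$k$-exact* if the following two properties hold.

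**(E1)** For each $j\le k$, the $j$-saddles of $Z(\cdot;\varepsilon)$ on $\mathcal N$ are exactly the $j$-saddles of Problem (P).

**(E2)** For each $c\in\mathbb R$, the pair $(Z^c,\mathcal F^c)$ is $k$-connected. That is, for $j\le k$, every map $(D^j,S^{j-1})\to(Z^c,\mathcal F^c)$ is homotopic in $Z^c$, relative to $S^{j-1}$, to a map into $\mathcal F^c$.

**Remark 1.** For $k=0$, property (E1) says that the local minimizers coincide, and (E2) implies that the infima coincide. Hence the global minimizers coincide as well. This gives properties (P2) and (P3) of [10]. For $k\ge1$, property (E2) also matches the path components of all strict sublevel sets and their homotopy groups in degrees below $k$.

## 3. Discussion of the Assumptions

The assumptions of [10] are the following.

**Assumption A1.** *The closure of $\mathcal N$ is compact.*

**Assumption A2.** *There are no sequences $x_i\notin\mathcal F$ and $\xi_i\in\partial v(x_i)$ such that $\xi_i\to0$ and $x_i$ converges to a point of the closure of $\mathcal N$.*

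Under A1, every locally Lipschitz $f$ is Lipschitz on $\mathcal N$, and the sets $\{Z\le c\}$ are compact. The latter is property (P1) of [10]. Neither assumption is in force below unless stated. We replace A2 by the positivity of the following constant.

**Definition 3.** A number $\sigma>0$ is a *descent rate of order $k$* if the following holds. For every polyhedron $P$ of dimension at most $k$, and all maps $\gamma:P\to\mathcal N$ and $e:P\to\mathbb R$ with $0\le e\le w(\gamma)$, there is a map $\tilde\gamma:P\to\mathcal N$ such that

$$w(\tilde\gamma)\le w(\gamma)-e,\qquad \sigma|\tilde\gamma-\gamma|\le e\qquad\text{on }P. \tag{1}$$

The supremum of these rates is $\sigma_k$, with $\sigma_k=0$ if there is none.

Clearly $\sigma_0\ge\sigma_1\ge\cdots$. Note that (1) forces $\tilde\gamma=\gamma$ wherever $e=0$. Our first goal is to express $\sigma_k$ by a pointwise test. For open $V\subseteq\mathcal I$ put

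$$\rho_k(V):=\inf\{|\nabla\psi(x)|:\ \psi\text{ smooth on }\mathbb R^n,\ x\in V\text{ is a }j\text{-saddle of }w+\psi\text{ for some }j\le k\},$$

where $\inf\emptyset=+\infty$. We will prove that $\sigma_k=\rho_k(\mathcal I)$. We begin with conditions that exclude saddles.

**Proposition 1.** *Let $\varphi$ be Lipschitz on $B(x,2t_0)$, and let $\delta>0$. Suppose that for all maps $\Gamma:D^j\to B(x,t_0)$ and $t:B(x,t_0)\to[0,t_0]$, and all $\eta>0$, there is a map $\tilde\Gamma$ with*

$$|\tilde\Gamma-\Gamma|\le t(\Gamma),\qquad \varphi(\tilde\Gamma)\le\varphi(\Gamma)-\delta\,t(\Gamma)+\eta.$$

*Then $x$ is not a $j$-saddle of $\varphi$.*

*Proof.* Let $M$ be the Lipschitz constant, $c:=\varphi(x)$, $\Lambda:=1+(M+1)/\delta$, and $r\le t_0/\Lambda$. Let $\gamma$ map $S^{j-1}$ into $B(x,r)\cap\{\varphi<c\}$. Choose $c_1\in[c-r,c)$ with $\varphi(\gamma)\le c_1$, and choose a filling $\Gamma$ of $\gamma$ in the convex set $B(x,r)$.

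Take $t:=\min\{t_0,(\varphi-c_1)_+/\delta\}$ and $\eta<c-c_1$. On $B(x,r)$ we have $t=(\varphi-c_1)_+/\delta\le(\Lambda-1)r$, and $t(\Gamma)=0$ on $S^{j-1}$. Thus $\tilde\Gamma$ is a filling of $\gamma$ in $B(x,\Lambda r)$ with $\varphi(\tilde\Gamma)\le c_1+\eta<c$. □

**Proposition 2.**

(i) *Let $\psi$ be $\lambda$-Lipschitz near $x\in\mathcal I$, with $\lambda<\sigma_k$. Then $x$ is not a $j$-saddle of $w+\psi$ for $j\le k$. If $k\ge n$, this holds for every $j$.*

(ii) *Let $\varphi$ be Lipschitz on an open neighborhood $V$ of $x$. Suppose it is the uniform limit on $V$ of locally Lipschitz functions $\varphi_i$ such that $\operatorname{dist}(0,\partial\varphi_i(z))>\delta>0$ for all $i$ and all $z\in V$. Then $x$ is not a saddle of $\varphi$ of any index.*

*In particular, a saddle $x$ of a locally Lipschitz function $\varphi$ on an open set satisfies $0\in\partial\varphi(x)$.*

*Proof.* (i) Take a descent rate $\sigma>\lambda$ of order $k$. Take $t_0$ so small that $\sigma t_0\le w$ on $B(x,t_0)$, that $B(x,2t_0)\subset\mathcal I$, and that $\psi$ is $\lambda$-Lipschitz on the latter ball. Applying (1) with $\gamma=\Gamma$ and $e=\sigma t(\Gamma)$ verifies Proposition 1 with $\delta=\sigma-\lambda$. If $k\ge n$, apply (1) instead to the inclusion of $P=B(x,t_0)$ with $e=\sigma t$, and compose the resulting map with $\Gamma$.

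(ii) We use the pseudogradient construction of [3]. Separation, upper semicontinuity of $\partial\varphi_i$, and a partition of unity give a smooth vector field $d_i$ on $V$ with $|d_i|\le1$ and $\langle\xi,d_i(z)\rangle\le-\delta$ for all $\xi\in\partial\varphi_i(z)$. Its flow $H_i$ satisfies

$$|H_i(z,t)-z|\le t,\qquad \varphi_i(H_i(z,t))\le\varphi_i(z)-\delta t$$

for $z\in B(x,t_0)$ and $0\le t\le t_0$, whenever $B(x,2t_0)\subset V$. In Proposition 1 take $\tilde\Gamma=H_i(\Gamma,t(\Gamma))$, with $i$ so large that $|\varphi_i-\varphi|\le\eta/2$.

For the last assertion, suppose $0\notin\partial\varphi(x)$ and take $\varphi_i=\varphi$. □

The next three propositions go in the opposite direction, from the absence of saddles to descent.

**Proposition 3.** *Let $A\subseteq\mathbb R^n$ be open, $K$ compact, and $j\ge0$. Suppose that for all $x\in K$, $0\le i\le j$ and $R>0$, there is $r>0$ such that every map $S^{i-1}\to A\cap B(x,r)$ bounds in $A\cap B(x,R)$. Then there is $r>0$ such that every map $S^{j-1}\to A$ that bounds in $A\cup K_r$ bounds in $A$.*

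*Proof.* The case $i=0$ says that $K\subseteq\bar A$. The radius in the hypothesis can be chosen as a number $r(R)\le R$ independent of $x$ and $i$. To see this, take radii $r_x\le R/2$ that work for $R/2$, and cover $K$ by finitely many open balls of radii $r_x/2$. The least of these half radii works for $R$.

Put $r_j:=1$, put $r_{i-1}:=r(r_i)/5$ for $i=j,\dots,1$, and let $r:=r_0$.

Let $\Gamma$ be a filling in $A\cup K_r$. Triangulate $D^j$ so that the image of each simplex has diameter at most $r$. Call a closed simplex *good* if its image lies in $A$. The good simplices form a subcomplex containing $S^{j-1}$, and we keep $\Gamma$ there. For each other simplex $\Delta$ choose $x_\Delta\in K$ with $\Gamma(\Delta)\subseteq B(x_\Delta,2r)$.

We redefine $\Gamma$ on these simplices by induction on $i=\dim\Delta$, so that $\Delta$ is mapped into $A\cap B(x_\Delta,r_i)$. For vertices this is possible because $K\subseteq\bar A$. Let $i\ge1$. A good face of $\Delta$ is mapped into $B(x_\Delta,2r)$. Any other proper face $\Delta'$ has $|x_{\Delta'}-x_\Delta|\le4r$. Hence the boundary of $\Delta$ is already mapped into $A\cap B(x_\Delta,5r_{i-1})$, and the choice of $r_{i-1}$ gives the extension. □

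**Proposition 4.** *Let $V\subseteq\mathcal I$ be open, $0<\sigma<\rho_k(V)$, and $M>0$. There is $C\ge1$ with the following property. Suppose that:*

- *$B(y,Cr)\subseteq V$, where $r>0$, and $w$ is $M$-Lipschitz on this ball;*
- *$\varphi=w+\psi$, where $\psi$ is smooth and $|\nabla\psi|\le\sigma$;*
- *$c\ge\varphi(y)-r$.*

*Then, for $j\le k$, every map $\gamma:S^{j-1}\to B(y,r)\cap\{\varphi<c\}$ bounds in $B(y,Cr)\cap\{\varphi<c\}$.*

*Proof.* Fix $\sigma'\in(\sigma,\rho_k(V))$ and put $C:=2+(M+\sigma+2)/(\sigma'-\sigma)$. Let $W$ be the interior of $B(y,Cr)$. There is a smooth $\chi\ge0$ with compact support in $W$ such that $\chi=(M+\sigma+2)r$ on $B(y,r)$ and $|\nabla\chi|\le\sigma'-\sigma$. Put

$$A_s:=\{z\in W:\varphi(z)-s\chi(z)<c\},\qquad J:=\{s\in[0,1]:\gamma\text{ bounds in }A_s\}.$$

The sets $A_s$ increase with $s$, and $A_1\supseteq B(y,r)$. Hence $J$ is an interval containing $1$. It is open in $[0,1]$ because fillings have compact images. So $s:=\inf J<1$, and it suffices to show $s\in J$, since openness then forces $s=0$.

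The set $K:=\{z\in\operatorname{supp}\chi:\varphi(z)-s\chi(z)=c\}$ is compact. Since $|\nabla(\psi-s\chi)|\le\sigma'$, no point of $K$ is a saddle of $\varphi-s\chi$ of index at most $k$. Proposition 3 therefore applies to $A_s$ and $K$, and gives a radius $d$. For $s'>s$,

$$A_{s'}\setminus A_s\subseteq\{z\in\operatorname{supp}\chi:\ 0\le\varphi(z)-s\chi(z)-c\le(s'-s)\max\chi\}.$$

By compactness, the right side lies in $K_d$ when $s'$ is close to $s$. Thus $\gamma$ bounds in $A_s\cup K_d$, and hence in $A_s$. □

**Proposition 5.** *Let $V$, $\sigma$, $M$ be as in Proposition 4. There is $C_1\ge1$ with the following property. Let $P$ be a polyhedron of dimension at most $k$, and let $\gamma:P\to\mathcal N$ and $r:P\to[0,\infty)$ be maps. Suppose that, whenever $r(p)>0$, the ball $B(\gamma(p),C_1r(p))$ lies in $V$ and $w$ is $M$-Lipschitz on it. Then there is a map $\tilde\gamma:P\to\mathcal N$ with*

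$$|\tilde\gamma-\gamma|\le C_1r,\qquad w(\tilde\gamma)+\sigma|\tilde\gamma-\gamma|\le w(\gamma)-r. \tag{2}$$

*Proof.* With $C$ from Proposition 4, put

$$a_i:=(2k+3)(7C)^{i+1},\qquad b_i:=2(k-i)+1\qquad(-1\le i\le k),$$

and let $C_1:=a_k$. It suffices to construct $\tilde\gamma$ on $P_0:=\{r>0\}$. The first inequality in (2) then makes its extension by $\gamma$ continuous.

For $p\in P_0$ define

$$\psi_p(z):=\sqrt{\sigma^2|z-\gamma(p)|^2+r(p)^2}-w(\gamma(p)),\qquad \varphi_p:=w+\psi_p.$$

Then $\psi_p$ is smooth, $|\nabla\psi_p|\le\sigma$, and $\varphi_p(\gamma(p))=r(p)$. Moreover $\sup_z|\psi_p(z)-\psi_{p'}(z)|\to0$ as $p'\to p$. We can therefore triangulate $P_0$, locally finitely, so that any two points $p,p'$ of one simplex satisfy

$$|\gamma(p)-\gamma(p')|\le r(p),\qquad \sup_z|\psi_p(z)-\psi_{p'}(z)|+(2k+3)|r(p)-r(p')|\le r(p). \tag{3}$$

In particular $r(p')\le2r(p)$.

We construct $\tilde\gamma$ inductively on the $i$-skeleton so that

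$$|\tilde\gamma(p)-\gamma(p)|\le a_ir(p),\qquad \varphi_p(\tilde\gamma(p))<-b_ir(p). \tag{4}$$

The $(-1)$-skeleton is empty, and the inequalities for $i-1$ imply those for $i$. Let $\Delta$ be an $i$-simplex. Fix $p_0\in\Delta$ and write $r_0:=r(p_0)$. For $p$ in the boundary of $\Delta$, (3) and the induction hypothesis give

$$|\tilde\gamma(p)-\gamma(p_0)|\le3a_{i-1}r_0,\qquad \varphi_{p_0}(\tilde\gamma(p))<-(b_{i-1}-1)r_0=-(b_i+1)r_0=:c.$$

Since $b_i+2\le a_{i-1}$, we have $c\ge\varphi_{p_0}(\gamma(p_0))-3a_{i-1}r_0$. Also $3Ca_{i-1}\le C_1$. Proposition 4 thus extends $\tilde\gamma$ over $\Delta$ with values in

$$B(\gamma(p_0),3Ca_{i-1}r_0)\cap\{\varphi_{p_0}<c\}.$$

For $p\in\Delta$, another use of (3) gives

$$|\tilde\gamma(p)-\gamma(p)|\le(6Ca_{i-1}+1)r(p)\le a_ir(p),\qquad \varphi_p(\tilde\gamma(p))<-(b_i+1)r(p)+r(p).$$

This is (4). For $i=k$, (4) implies (2). □

**Proposition 6.** *For every $k\ge0$, $\sigma_k=\rho_k(\mathcal I)$.*

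*Proof.* Proposition 2(i) gives $\sigma_k\le\rho_k(\mathcal I)$. Conversely, let $0<\sigma<\rho_k(\mathcal I)$, and let $P,\gamma,e$ be as in Definition 3. Put $\ell:=w(\gamma)-e$. We construct $\tilde\gamma$ with $w(\tilde\gamma)=\ell$ and $\sigma|\tilde\gamma-\gamma|\le e$.

Suppose first that, for some constant $a>0$, we have $\ell\ge a$ wherever $e>0$. Let $b:=\max w(\gamma)$. By (W1) and (W2), the set

$$K:=\{z\in\mathcal N:\ a\le w(z)\le b,\ \operatorname{dist}(z,\gamma(P))\le b/\sigma\}$$

is a compact subset of $\mathcal I$. Choose $d>0$ with $K_d\subset\mathcal I$, and a Lipschitz constant $M$ of $w$ on $K_d$. Take $C_1$ from Proposition 5 with $V=\mathcal I$. Choose $\kappa\in(0,1)$ with $\kappa C_1b\le d$ and $\kappa C_1M\le1$.

Starting from $\gamma_0:=\gamma$, we construct maps $\gamma_i$ such that $e_i:=w(\gamma_i)-\ell$ satisfies

$$e_i\ge0,\qquad \sigma|\gamma_i-\gamma|\le e-e_i.$$

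These inequalities imply $\gamma_i(p)\in K$ wherever $e_i(p)>0$. So Proposition 5 applies to $\gamma_i$ with $r=\kappa e_i$. It gives $\gamma_{i+1}$ with

$$e_{i+1}\ge(1-\kappa C_1M)e_i\ge0,\qquad e_{i+1}+\sigma|\gamma_{i+1}-\gamma_i|\le(1-\kappa)e_i.$$

This continues the induction. It also shows that $e_i\to0$ and that $\gamma_i$ converges, both uniformly. By (W2) the limit takes values in $\mathcal N$, and it is the required map.

In the general case put $\ell_0:=w(\gamma)$ and $\ell_i:=\min\{w(\gamma),\max\{\ell,1/i\}\}$ for $i\ge1$. These functions decrease uniformly to $\ell$, and $\ell_i\ge1/i$ wherever $\ell_i<\ell_{i-1}$. Starting from $\gamma^0:=\gamma$, the first case gives maps $\gamma^i$ with

$$w(\gamma^i)=\ell_i,\qquad \sigma|\gamma^i-\gamma^{i-1}|\le\ell_{i-1}-\ell_i.$$

Their uniform limit is the required map. □

We can now compare $\sigma_k>0$ with familiar conditions. The *strong slope* of $w$ is

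$$\operatorname{sl}w(x):=\limsup_{z\to x}\frac{(w(x)-w(z))_+}{|z-x|}.$$

The *weak slope* $|dw|(x)$ is the supremum of the numbers $\sigma\ge0$ for which there are $t_0>0$ and a map $H:B(x,t_0)\times[0,t_0]\to\mathcal N$ with

$$|H(z,t)-z|\le t,\qquad w(H(z,t))\le w(z)-\sigma t.$$

**Proposition 7.**

(i) *$\sigma_0=\inf_{\mathcal I}\operatorname{sl}w$.*

(ii) *$\sigma_k=\inf_{\mathcal I}|dw|$ for every $k\ge n$.*

(iii) *$\sigma_k\ge\inf_{x\in\mathcal I}\operatorname{dist}(0,\partial w(x))$ for every $k$, with equality if $g$ and $h$ are $C^1$.*

(iv) *Assumptions* A1 *and* A2 *imply $\sigma_k>0$ for every $k$.*

*Proof.* (i) Applying (1) to one point, with small $e>0$, gives $\sigma_0\le\operatorname{sl}w(x)$ for $x\in\mathcal I$. If $x$ is a local minimizer of $w+\psi$, then $\operatorname{sl}w(x)\le|\nabla\psi(x)|$. Hence $\inf_{\mathcal I}\operatorname{sl}w\le\rho_0(\mathcal I)=\sigma_0$.

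(ii) Proposition 2(i) gives $\sigma_n\le\rho_k(\mathcal I)=\sigma_k$ for all $k$. So $\sigma_k=\sigma_n$ for $k\ge n$. Applying (1) on $P=B(x,t_0)\times[0,t_0]$, with $\gamma(z,t)=z$ and $e=\sigma t$, gives $\sigma_{n+1}\le|dw|(x)$. Conversely, if $|\nabla\psi(x)|<|dw|(x)$, then Proposition 1 applies to $w+\psi$ with $\tilde\Gamma=H(\Gamma,t(\Gamma))$. Hence $\inf_{\mathcal I}|dw|\le\rho_k(\mathcal I)=\sigma_k$.

(iii) By Proposition 2, a saddle $x$ of $w+\psi$ satisfies $-\nabla\psi(x)\in\partial w(x)$. Proposition 6 then gives the inequality. For $C^1$ constraints, $w$ is Clarke regular on $\mathcal I$, so $\operatorname{sl}w=\operatorname{dist}(0,\partial w)$ there. Equality follows from (i) and $\sigma_k\le\sigma_0$.

(iv) By compactness, $\operatorname{dist}(0,\partial v)$ is bounded away from zero on $\mathcal I$. On that set,

$$\partial w=\beta'(v)\,\partial v,\qquad \beta'(v)\ge\theta v^{\theta-1}/\alpha\ge\theta\alpha^{\theta-2}. \tag{5}$$

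Now apply (iii). □

At positive orders, the condition $\sigma_k>0$ restricts the geometry of the feasible set itself.

**Proposition 8.** *Let $\sigma_k>0$ and let $K\subseteq\mathcal F$ be compact. There are $C,r_0>0$ such that, for $x\in K$, $r\le r_0$ and $j\le k$, every map $S^{j-1}\to\mathcal F\cap B(x,r)$ bounds in $\mathcal F\cap B(x,Cr^\theta)$.*

*Proof.* Take a filling $\Gamma$ in $B(x,r)$. For small $r$, this ball lies in $\mathcal N$ and $w=O(r^\theta)$ on it, uniformly in $x\in K$. Apply (1) to $\Gamma$ with $e=w(\Gamma)$. □

**Example 1 (the orders are distinct).** Let $k\ge1$ and $\alpha<1/4$. On $\mathbb R\times\mathbb R^k$ consider the single constraint

$$h(s,y):=|y|-s^2+s^4=0.$$

Assumption A1 holds. We make three claims.

*(a) For $\theta=1$, $\sigma_{k-1}\ge1/\alpha$.* At infeasible points with $y\ne0$ or $|s|>1$, all elements of $\partial v$ have norm at least $1$. By (5), all elements of $\partial w$ there have norm at least $1/\alpha$.

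The remaining infeasible points are $x=(s,0)$ with $0<|s|<1$. Near them, $v=s^2-s^4-|y|$. Let $\Gamma$ and $t$ be as in Proposition 1, with $j<k$. By general position, the $y$-component of $\Gamma$ can be approximated within any $\eta'>0$ by a map $\hat y$ that never vanishes. Then

$$\tilde\Gamma:=\Gamma+t(\Gamma)\,(0,\hat y/|\hat y|)$$

satisfies $v(\tilde\Gamma)\le v(\Gamma)-t(\Gamma)+2\eta'$. Hence $w(\tilde\Gamma)\le w(\Gamma)-t(\Gamma)/\alpha+O(\eta')$. So $x$ is not a $j$-saddle of $w+\psi$ if $|\nabla\psi(x)|<1/\alpha$. Propositions 2 and 6 prove the claim.

*(b) For $\theta>1/2$, $\sigma_k=0$.* For small $s>0$, the feasible sphere $\{s\}\times\{|y|=s^2-s^4\}$ has diameter at most $2s^2$. If $\sigma_k>0$, Proposition 8 gives a feasible filling within distance $O(s^{2\theta})=o(s)$ of it. On this filling $y\ne0$, so $y/|y|$ retracts $D^k$ onto $S^{k-1}$. This is impossible. The argument applies to *every* locally Lipschitz system of constraints describing this feasible set.

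*(c) For $\theta=1/2$, all the constants $\sigma_j$ are positive.* At an infeasible point $(s,0)\in\mathcal N$ with $|s|<1$, the first component of each element of $\partial v$ has modulus

$$2|s|\,|1-2s^2|=2|s|\sqrt{1-4v}\ge2\sqrt{1-4\alpha}\;v^{1/2}.$$

At the other points of $\mathcal I$ the norm is at least $1$. Now use (5) and Proposition 7(iii).

**Example 2 (Assumption A2 is not necessary).** On $\mathbb R^3$ put $u:=x_1-|x_2|$ and $\phi:=x_2+|u|$. The map $\Psi:=(u,\phi,x_3)$ is a bi-Lipschitz homeomorphism. Consider the constraint

$$g(x):=u^2+(\phi+1)^2+x_3^2-1\le0.$$

In the coordinates $\Psi$, this is the usual description of a ball, so all its constants $\sigma_k$ are positive. By Definition 3, positivity of $\sigma_k$ is preserved by bi-Lipschitz changes of variables. Hence $\sigma_k>0$ for all $k$ in the original coordinates too.

On the other hand, $\phi=x_1$ on one open sector at the origin of the $(x_1,x_2)$-plane, and $\phi=-x_1$ on another. Therefore $(0,0,2s)\in\partial g(0,0,s)$, while $g(0,0,s)=s^2>0$ for $s\ne0$. Letting $s\to0$ shows that A2 fails for every $\alpha$.

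## 4. Exactness of $Z(x;\varepsilon)$

We prove sufficiency first, and then two forms of necessity.

**Theorem 9.** *Let $f$ be $L$-Lipschitz on $\mathcal N$. If $\varepsilon L<\sigma_k$, then $Z(\cdot;\varepsilon)$ is $k$-exact.*

*Proof.* Choose a descent rate $\sigma>\varepsilon L$ of order $k$. Any two maps related by (1) satisfy

$$Z(\tilde\gamma)\le Z(\gamma)-\Big(\frac1\varepsilon-\frac L\sigma\Big)e\le Z(\gamma). \tag{6}$$

We first prove (E1). By Proposition 2(i), the function $\varepsilon Z=w+\varepsilon f$ has no saddle of index at most $k$ in $\mathcal I$. So let $x\in\mathcal F$, $c:=f(x)$ and $j\le k$. Given $R>0$, continuity of $w$ gives $R'>0$ such that $B(x,R')\subset\mathcal N$ and

$$|z-x|+w(z)/\sigma\le R\qquad\text{for }z\in B(x,R').$$

Thus (1) turns maps into $B(x,R')$ into maps into $B(x,R)$.

Suppose $x$ is not a $j$-saddle of $Z$. For small $r$, each map $S^{j-1}\to\mathcal F^c\cap B(x,r)$ has a filling $\Gamma$ in $Z^c\cap B(x,R')$. Apply (1) with $e=w(\Gamma)$, which vanishes on $S^{j-1}$. By (6), the result is a filling in $\mathcal F^c\cap B(x,R)$. So $x$ is not a $j$-saddle of (P).

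Conversely, suppose $x$ is not a $j$-saddle of (P). For $j=0$ it is not a $0$-saddle of $Z$, because $\mathcal F^c\subseteq Z^c$. Let $j\ge1$. Choose $R_1\le R$ such that maps $S^{j-1}\to\mathcal F^c\cap B(x,R_1)$ bound in $\mathcal F^c\cap B(x,R)$. Let $\gamma$ map $S^{j-1}$ into $Z^c\cap B(x,R_1')$, where $R_1'$ corresponds to $R_1$ as above. Apply (1) on $S^{j-1}\times[0,1]$ to the map $(p,s)\mapsto\gamma(p)$, with $e(p,s)=s\,w(\gamma(p))$. This gives a homotopy in $Z^c\cap B(x,R_1)$ from $\gamma$ to a map into $\mathcal F^c$. Hence $\gamma$ bounds in $Z^c\cap B(x,R)$, and (E1) follows.

To prove (E2), let $\Gamma_0:(D^j,S^{j-1})\to(Z^c,\mathcal F^c)$ with $j\le k$. Put $b:=\max w(\Gamma_0)$. The set

$$K:=\{z\in\mathcal N:\ Z(z)\le\max Z(\Gamma_0),\ w(z)\le b,\ \operatorname{dist}(z,\Gamma_0(D^j))\le b/\sigma\}$$

is compact and lies in the open set $Z^c$. Choose $d>0$ with $K_d\subset Z^c$.

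Obtain $\Gamma_{i+1}$ from $\Gamma_i$ by (1), with $e=\min\{w(\Gamma_i),\sigma d\}$. We have (6) and

$$\sigma|\Gamma_{i+1}-\Gamma_i|\le w(\Gamma_i)-w(\Gamma_{i+1}),$$

so all these maps take values in $K$. Consecutive maps agree on $S^{j-1}$ and differ by at most $d$. The straight homotopy between them therefore stays in $Z^c$. Finally, $w(\Gamma_{i+1})\le(w(\Gamma_i)-\sigma d)_+$, so after finitely many steps the map takes values in $\mathcal F^c$. □

**Theorem 10.**

(i) *If $\varepsilon L>\sigma_k$, there is a smooth $L$-Lipschitz objective for which $Z(\cdot;\varepsilon)$ has an infeasible saddle of index at most $k$.*

(ii) *If $\sigma_k=0$, there are a Lipschitz objective $f\in C^1(\mathbb R^n)$ and a sequence $\varepsilon_i\to0$ such that each $Z(\cdot;\varepsilon_i)$ has an infeasible saddle of index at most $k$.*

*Proof.* (i) Proposition 6 gives a saddle $x\in\mathcal I$ of $w+\psi$, of index at most $k$, with $|\nabla\psi(x)|<\varepsilon L$. Let $T$ be the first-order Taylor polynomial of $\psi$ at $x$. Let $\chi:\mathbb R^n\to[0,1]$ be a smooth cutoff that equals $1$ near $x$, is supported in $B(x,r)$, and satisfies $|\nabla\chi|\le2/r$. The gradient of $\chi(\psi-T)$ is $O(r)$. For small $r$, the objective $f:=(T+\chi(\psi-T))/\varepsilon$ has the required properties.

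(ii) If $w$ itself has a saddle of index at most $k$ in $\mathcal I$, take $f=0$. Assume from now on that it has none. The main step is to show that

$$\rho_k(\mathcal I\setminus S)=0\qquad\text{for every finite }S\subset\mathcal I. \tag{7}$$

Suppose instead that $\rho_k(\mathcal I\setminus S)>\sigma>0$. We will find, for each $x\in S$, a number $\delta>0$ such that $x$ is not a saddle of $w+\psi$ of index at most $k$ when $|\nabla\psi(x)|<\delta$. Since $S$ is finite, this contradicts $\rho_k(\mathcal I)=0$.

Fix $x\in S$ and a ball $B(x,2R_0)\subset\mathcal I$ containing no other point of $S$. Let $M$ be a Lipschitz constant of $w$ on this ball. Take $C_1$ from Proposition 5 for $V=\mathcal I\setminus S$, and put

$$u(z):=\frac{|z-x|}{2C_1},\qquad \delta:=\min\Big\{\sigma,\frac1{2C_1}\Big\}.$$

Let $|\nabla\psi(x)|<\delta$ and normalize $\psi(x)=0$. Shrink $R_0$ so that $\psi$ is $\delta$-Lipschitz on $B(x,2R_0)$. Then $|\psi|\le u$ there. Put $\varphi:=w+\psi$ and $c:=w(x)$.

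Let $\gamma$ map a polyhedron of dimension at most $k$ into $B(x,R_0)$, and let $r$ be a map with $0\le r\le u(\gamma)$. Proposition 5 applies and gives $\tilde\gamma$ with

$$|\tilde\gamma-\gamma|\le C_1r\le\tfrac12|\gamma-x|,\qquad w(\tilde\gamma)\le w(\gamma)-r,\qquad \varphi(\tilde\gamma)\le\varphi(\gamma)-r. \tag{8}$$

Let $j\le k$ and $R\le R_0$. Let $\gamma$ map $S^{j-1}$ into $\{\varphi<c\}$, within a sufficiently small ball about $x$. Use (8) on $S^{j-1}\times[0,1]$ with $r(p,s)=s\,u(\gamma(p))$. This deforms $\gamma$, inside $\{\varphi<c\}\cap B(x,R)$, to a map $\gamma_1$ with

$$w(\gamma_1)\le w(\gamma)-u(\gamma)\le\varphi(\gamma)<c.$$

For $j=0$ this step is empty.

Since $x$ is not a $j$-saddle of $w$, the map $\gamma_1$ has a filling $\Gamma$ in $\{w<c\}\cap B(x,2R/3)$. Choose $c_1<c$ with $\varphi(\gamma_1)\le c_1$. Apply (8) to $\Gamma$ with

$$r=\min\{u(\Gamma),(\varphi(\Gamma)-c_1)_+\},$$

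which vanishes on $S^{j-1}$. We obtain a filling $\tilde\Gamma$ of $\gamma_1$ in $B(x,R)$ with

$$\varphi(\tilde\Gamma)\le\max\{\varphi(\Gamma)-u(\Gamma),c_1\}\le\max\{w(\Gamma),c_1\}<c.$$

Thus $x$ is not a $j$-saddle of $\varphi$, and (7) is proved.

By (7), we can choose distinct points $x_i\in\mathcal I$, numbers $\varepsilon_i\downarrow0$, and smooth functions $\psi_i$ such that $x_i$ is a saddle of $w+\psi_i$ of index at most $k$, and

$$\psi_i(x_i)=0,\qquad |\nabla\psi_i(x_i)|<\varepsilon_i^2.$$

After passing to a subsequence, there are pairwise disjoint balls $B(x_i,r_i)$, with $r_i\le1$, on which $|\nabla\psi_i|\le\varepsilon_i^2$. Take cutoffs $\chi_i$ for these balls as in (i), and put

$$f:=\sum_i\chi_i\psi_i/\varepsilon_i.$$

The terms have disjoint supports. The $i$th term and its gradient are bounded by $3\varepsilon_i$. Hence the series and the series of gradients converge uniformly, so $f$ is $C^1$ and Lipschitz. Near $x_i$ we have $Z(\cdot;\varepsilon_i)=(w+\psi_i)/\varepsilon_i$, which proves (ii). □

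Together, Theorems 9 and 10 give the main result.

**Theorem 11.** *Let $g$ and $h$ be locally Lipschitz on $\mathbb R^n$, let $\mathcal F\neq\emptyset$, and let $k\ge0$. The following are equivalent.*

(a) *$\sigma_k>0$.*

(b) *For every $f$ that is Lipschitz on $\mathcal N$, the function $Z(\cdot;\varepsilon)$ is $k$-exact for all sufficiently small $\varepsilon$.*

(c) *For every Lipschitz $f\in C^1(\mathbb R^n)$, the function $Z(\cdot;\varepsilon)$ has no infeasible saddle of index at most $k$ for all sufficiently small $\varepsilon$.*

*For $L>0$, the supremum of the thresholds on $\varepsilon$ that guarantee $k$-exactness for all $L$-Lipschitz objectives is $\sigma_k/L$.*

**Remark 2.** Under A1, statement (b) covers every locally Lipschitz objective. By Proposition 7(iv), Assumptions A1 and A2 therefore give exactness of all orders with a single threshold. Theorems 10–12 of [10] follow from the case $k=0$, $\theta=1$. Example 2 shows that A2 is not needed for exactness of all orders. Example 1 with $k=1$ shows that the slope condition $\sigma_0>0$ is not enough for order $1$.

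## 5. Further Results

Under compactness, exactness of higher order has two global consequences.

**Theorem 12.** *Suppose that* A1 *holds, that $f$ is $L$-Lipschitz on $\mathcal N$, and that $\varepsilon L<\sigma_k$.*

(i) *If $k\ge n$, then $\{x\in\mathcal F:f(x)\le c\}$ is a strong deformation retract of $\{x\in\mathcal N:Z(x;\varepsilon)\le c\}$ for every $c$.*

(ii) *Let $1\le j\le k$ and $\gamma:S^{j-1}\to\mathcal F$. Then*

$$\inf_{\Gamma\text{ fills }\gamma\text{ in }\mathcal F}\ \max f(\Gamma)\;=\;\inf_{\Gamma\text{ fills }\gamma\text{ in }\mathcal N}\ \max Z(\Gamma;\varepsilon).$$

*If this common value $c$ is finite and exceeds $\max f(\gamma)$, then Problem* (P) *has a saddle of index at most $j$ at which $f=c$.*

*Proof.* (i) Enclose the compact set $\{Z\le c\}$ in a finite union $Q\subset\mathcal N$ of cubes of a grid. Since $\sigma_{n+1}=\sigma_k$, we may apply (1), with a rate greater than $\varepsilon L$, on $Q\times[0,1]$ with $\gamma(z,s)=z$ and $e=s\,w(z)$. By (6), the resulting map restricts to the required deformation.

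(ii) Applying (1) with $e=w(\Gamma)$ turns any filling into a feasible one without increasing $Z$. This proves the equality.

Suppose that the compact set $K:=\{Z=c\}$ contains no saddle of $Z$ of index at most $j$. Proposition 3, with $A=Z^c$, gives a radius $r$. By compactness, $Z^{c+\eta}\subseteq Z^c\cup K_r$ for small $\eta>0$. Since $\gamma$ bounds in $Z^{c+\eta}$, it bounds in $Z^c$. This contradicts the definition of $c$. So $K$ contains a saddle of $Z$ of index at most $j$, and (E1) completes the proof. □

For $j=1$, part (ii) says that mountain pass values of (P) can be computed over paths that need not be feasible.

We turn to multipliers. In [10, Proposition 15], feasible Clarke stationary points of $Z$ are shown to be KKT points when $h$ is $C^1$. An example of [20] shows that this can fail for nonsmooth $h$. For saddles, no differentiability is needed. The proof uses stability under uniform limits, a device familiar for the homological subdifferential [22].

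**Proposition 13.** *Let $\theta=1$, and let $x\in\mathcal F$ be a saddle of $Z(\cdot;\varepsilon)$ of any index. Then there is $(\lambda,\mu)$ with $\lambda\ge0$, $\lambda_ig_i(x)=0$ for all $i$, and $\|(\lambda,\mu)\|_q^0\le1/(\alpha\varepsilon)$, such that*

$$0\in\partial\big(f+\langle\lambda,g\rangle+\langle\mu,h\rangle\big)(x).$$

*In particular, if $\theta=1$, $\sigma_k>0$, and $f$ is Lipschitz on $\mathcal N$, then every saddle of* (P) *of index at most $k$ is a KKT point.*

*Proof.* Write $G:=(g,h)$ and $Z=f+\Phi\circ G$, where $\Phi(a,b):=\beta(\|(a_+,b)\|_q)/\varepsilon$. The function $\Phi$ is convex near $G(x)$. The compact convex set $Y:=\partial\Phi(G(x))$ consists exactly of the pairs $(\lambda,\mu)$ that satisfy the stated sign, complementarity and norm conditions.

Put $\mathcal L_y:=f+\langle y,G\rangle$, and suppose that $0\notin\partial\mathcal L_y(x)$ for all $y\in Y$. If $M$ is a local Lipschitz constant of $G$, then

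$$\partial\mathcal L_y(z)\subseteq\partial\mathcal L_{\bar y}(z)+B(0,M|y-\bar y|).$$

So $(z,y)\mapsto\partial\mathcal L_y(z)$ is upper semicontinuous. By compactness of $Y$, there is $\delta>0$ such that $\operatorname{dist}(0,\partial\mathcal L_y(z))>\delta$ for all $z\in B(x,\delta)$ and $y\in Y_\delta$.

Let $\Phi_\tau$ be a mollification of $\Phi$. The set $Y_\delta$ is convex and $\partial\Phi$ is upper semicontinuous. Hence $\nabla\Phi_\tau(G(z))\in Y_\delta$ for all small $\tau$ and all $z$ in a fixed neighborhood of $x$.

The functions $Z_\tau:=f+\Phi_\tau\circ G$ converge uniformly to $Z$ on that neighborhood. Moreover $\partial Z_\tau(z)=\partial\mathcal L_y(z)$ for $y=\nabla\Phi_\tau(G(z))$, because $Z_\tau-\mathcal L_y$ has strict derivative zero at $z$. Proposition 2(ii) shows that $x$ is not a saddle of $Z$, a contradiction.

The last assertion follows from Theorem 9. □

**Remark 3.** The condition $\sigma_k>0$ in the last assertion cannot be replaced by $\sigma_{k-1}>0$. In Example 1 take $\theta=1$ and $f(s,y)=s$. The origin is a $k$-saddle of (P), because the small feasible spheres with $s<0$ do not bound in $\mathcal F\cap\{-1<s<0\}$. It is not a KKT point, since $\partial h(0)=\{0\}\times B(0,1)$. By Proposition 13, $Z$ therefore fails to be $k$-exact for every $\varepsilon$, although the objective is linear.

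Finally, we remove the constraint qualification for semialgebraic constraints. Fractional powers are known to give global exactness for analytic and subanalytic problems [7], [23]. We show that a suitable power gives exactness of all orders.

We use the nonsmooth Łojasiewicz inequality of [2] in the following form. If $v\ge0$ is locally Lipschitz and semialgebraic and $K$ is compact, there are $a,\kappa>0$ and $\theta_0\in(0,1]$ such that

$$\operatorname{dist}(0,\partial v(x))\ge\kappa\,v(x)^{1-\theta_0}\qquad\text{whenever }x\in K,\ 0<v(x)<a. \tag{9}$$

**Theorem 14.** *Let $g$ and $h$ be locally Lipschitz and semialgebraic, and let $q$ be rational or $\infty$. Suppose that $\mathcal F\ne\emptyset$ and that $\{v\le\alpha_0\}$ is compact for some $\alpha_0>0$. Then there are $\theta_0\in(0,1]$ and $\alpha_1>0$ with the following property.*

*For all $\theta\in(0,\theta_0]$, all $\alpha\in(0,\alpha_1]$, and every locally Lipschitz $f$, there is $\varepsilon^*>0$ such that $Z(\cdot;\varepsilon)$ is $k$-exact for every $k$ and every $\varepsilon\le\varepsilon^*$. The conclusions of Theorem 12 hold as well.*

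*Proof.* The function $v$ is semialgebraic. Apply (9) with $K=\{v\le\alpha_0\}$, and put $\alpha_1:=\min\{a,\alpha_0,1\}$. For $\alpha\le\alpha_1$, Assumption A1 holds. For $\theta\le\theta_0$, (5) and (9) give

$$\operatorname{dist}(0,\partial w)\ge\frac{\kappa\theta}{\alpha}\,v^{\theta-\theta_0}\ge\frac{\kappa\theta}{\alpha}\qquad\text{on }\mathcal I.$$

By Proposition 7(iii), $\sigma_k\ge\kappa\theta/\alpha$ for every $k$. Theorems 9 and 12 now apply. □

The power cannot in general be dispensed with. In Example 1, the exponent $\theta=1$ gives exactness up to order $k-1$, while the largest exponent that gives order $k$ for every Lipschitz objective is $1/2$.
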